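# The Marginal Cost of a Sample: Differentiating the Growth Law of Entropic Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The length of an entropic graph on $n$ random points of an $m$-dimensional manifold grows like $n^{(m-1)/m}$, with a constant determined by the intrinsic Rényi entropy. We prove that this law can be differentiated, both in the sample size and in the sampling density. The result holds for every $m\ge2$ and every density. It covers the traveling salesman tour and the Steiner tree, and it does not assume that an optimal graph responds locally to a new point. In particular, the expected cost of the $n$-th uniform city in the unit square is asymptotic to $\beta/(2\sqrt n)$, where $\beta$ is the Beardwood–Halton–Hammersley constant. We also prove a law of large numbers for the cost of the last $Q$ points, however slowly $Q$ tends to infinity. It follows that dimension can be learned from an arbitrarily slowly growing window of subsample sizes, and that graph lengths resolve entropy differences down to the scale $n^{-1/2}$.

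**Index Terms**

Intrinsic dimension, entropy, Beardwood–Halton–Hammersley theorem, add-one cost, traveling salesman problem, Steiner tree, Riemannian manifold.

## I. Introduction

High dimensional data are often concentrated on a manifold of much lower dimension. Costa and Hero [1], [2] showed that the dimension $m$ of this manifold, and the entropy of the sampling density $f$, can be learned without reconstructing either one. The length $L_n$ of a minimal spanning tree (MST) or $k$-nearest neighbor ($k$-NN) graph on $n$ samples satisfies
$$L_n\sim\beta\,n^{\alpha}\int f^\alpha,\qquad \alpha=\frac{m-1}{m}.\tag{1}$$
A line fitted to log length against log sample size therefore reveals both quantities. The method remains in use, for example to assess learned representations [3]. The law (1) goes back to the theorem of Beardwood, Halton and Hammersley (BHH) on the traveling salesman tour [4]. It is shared by a large family of *entropic graphs* [5], [6].

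The experiments in [1] rely on more than (1). There the line is fitted to the subsample sizes $n-Q,\dots,n-1$, with $Q=10$ or $15$. Such a fit measures the derivative of the growth curve, and an asymptotic equivalence does not determine a derivative. What is needed is the *marginal law*
$$\mathbb E L_n-\mathbb E L_{n-1}\sim\alpha\beta\,n^{\alpha-1}\int f^\alpha .\tag{2}$$
For the tour, this asks how much one more city costs.

For the MST and the $k$-NN graph, the cost of one point can be studied through *stabilization*, the property that it is determined by the nearby points [7], [8]. For instance, Penrose and Yukich compute the mean add-one cost of the nearest neighbor graph in [9, (2.21)]. To our knowledge, no such property is available for optimal tours or Steiner trees in general dimension, and (2) has not been proved for them even in the unit square. The convergence rates in [10], [11] identify increments over $Q\gg n^\alpha$ uniform points. Work on concentration and fluctuations, from [12] to the recent papers [13], [14], concerns the deviation of $L_n$ from its mean.

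We prove (2) for a class of graphs that includes all four constructions above. The theorem also identifies the contribution of each region of the manifold, and it allows some dependence between the samples. We use that freedom to show that the random increment $L_n-L_{n-Q}$ obeys the marginal law as soon as $Q\to\infty$.

The main idea is that the creation of points can be imitated by a smooth motion of the existing ones, and a minimal length is almost concave along any smooth motion. Passing to derivatives in a limit of concave functions is a standard device of statistical mechanics [15]. Small simultaneous displacements of all the cities were used by Chatterjee [16] to bound fluctuations from below. Our use of sequential coupling, and of relative entropy after conditioning, follows Marton [17].

Section II lists the properties required of the graphs. Section III discusses the Euclidean problem, and Section IV states the main theorems on manifolds. Section V applies them to estimation. The main proofs are collected in the Appendix.

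## II. Minimal Entropic Graphs and their Properties

Let $(\mathcal M,g)$ be a compact connected smooth Riemann manifold without boundary, of dimension $m\geq2$, with volume measure $\mu_g$. Edge lengths are measured by a distance $\rho$. This is either the geodesic distance or, when $\mathcal M$ is a Riemann submanifold of $\mathbb R^d$, the ambient Euclidean distance. The two are bi-Lipschitz equivalent, and their ratio tends to one uniformly at short range. Throughout,
$$\alpha=1-1/m,\qquad h=n^{-1/m}.$$

A *configuration* $F$ is a finite multiset of points of $\mathcal M$, and $F+x$ denotes $F$ with one more copy of $x$. We consider functionals $L$ on configurations, with $L(\emptyset)=0$, that have the following properties.

1) *Minimality.* For each $n$ there is a fixed family of finite multigraphs whose vertex sets contain $\{1,\dots,n\}$. Place vertex $i$ at $y_i$. Then $L(y_1,\dots,y_n)$ is the infimum of the total edge length over this family and over the positions in $\mathcal M$ of any additional vertices.

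2) *Lipschitz continuity.* There is a constant $\Lambda$ such that $|L(F+x)-L(F+y)|\le\Lambda\rho(x,y)$ for all $F,x,y$.

3) *Absorption.* There is an integer $r\ge1$ such that $L(F+x)=L(F)$ whenever $F$ contains at least $r$ copies of $x$.

4) *Growth law.* There is $\beta>0$ such that $\mathbb EL(\mathcal Y_n)/n^\alpha\to\beta\int f^\alpha\,d\mu_g$ whenever $\mathcal Y_n=\{Y_1,\dots,Y_n\}$ is an i.i.d. sample from a bounded density $f$.

We call such an $L$ a *minimal entropic graph*. These properties do not require an optimal graph to be unique or to depend locally on the points.

*Proposition 1:* The traveling salesman tour, the Steiner tree, the MST and the $k$-NN graph are minimal entropic graphs, for either choice of $\rho$. The constant $\beta=\beta_m$ depends only on $m$ and on the type of graph.

The verification is given in Appendix D. With the ambient distance, the tour, the MST and the $k$-NN graph can be computed without knowing $\mathcal M$.

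## III. Marginal Costs on Euclidean Spaces

We first recall the classical growth law.

*Theorem 1 ([4]–[6]):* Let $L$ be the Euclidean length of the shortest tour, the Steiner tree, the MST or the $k$-NN graph. Let $\mathcal Y_n$ be an i.i.d. sample from a Lebesgue density $f$ on a cube in $\mathbb R^m$, $m\ge2$. Then $L(\mathcal Y_n)/n^\alpha\to\beta_m\int f^\alpha\,dx$ almost surely and in mean, where $\beta_m>0$ does not depend on $f$.

For tours through uniform points of $[0,1]^m$, the error in the mean length is $O(n^{1-2/m})$ [10], [11]. This is $n^\alpha$ times the increment in (2).

Even an error of $O(1)$, together with the usual axioms of Euclidean functionals, would not give (2). To see this, let $L$ be the tour length and put
$$L'(F)=L(F)+\operatorname{diam}(F)\,\big(1+\sin(|F|^\alpha)\big).$$
This functional is translation invariant, homogeneous, subadditive and continuous in the sense of [1, Section II], and it stays within $2\sqrt m$ of $L$ on the unit cube. The $n$-th uniform point changes the diameter with probability at most $2/n$. Hence the mean increments of $L'$ and $L$ differ by $h\,(\alpha\sqrt m\cos(n^\alpha)+o(1))$, and the two functionals cannot both satisfy (2).

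The additional property that we exploit is minimality. For the four graphs of Theorem 1 and every density on $[0,1]^m$, we obtain
$$\lim_{n\to\infty}n^{1/m}\big(\mathbb EL(\mathcal Y_n)-\mathbb EL(\mathcal Y_{n-1})\big)=\frac{m-1}{m}\,\beta_m\int f^\alpha\,dx .\tag{3}$$
This is a special case of Theorem 2 below. Indeed, the cube embeds isometrically in the flat torus $\mathbb R^m/(2\mathbb Z)^m$. Folding is a 1-Lipschitz retraction of this torus onto the cube, so the embedding changes none of the four lengths.

## IV. Marginal Costs on Riemann Manifolds

Let $f$ be any probability density on $\mathcal M$, not necessarily bounded, and let $P=f\mu_g$. We write $\|\cdot\|$ for total variation distance.

*Theorem 2:* Let $L$ be a minimal entropic graph, and let $Y_1,\dots,Y_n$ be i.i.d. with law $P$. For every bounded measurable function $\psi$,
$$\lim_{n\to\infty}n^{1/m}\,\mathbb E\Big[\psi(Y_n)\big(L(\mathcal Y_n)-L(\mathcal Y_{n-1})\big)\Big]=\alpha\beta\int_{\mathcal M}\psi f^\alpha\,d\mu_g .\tag{4}$$
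More generally, (4) holds if for each $n$ the vector $(Y_1,\dots,Y_n)$ has an exchangeable, absolutely continuous law, which may depend on $n$, and
$$\theta_n:=\big\|\operatorname{Law}(Y_1,\dots,Y_n)-\operatorname{Law}(Y_1,\dots,Y_{n-1})\otimes P\big\|\to0 .\tag{5}$$

Thus, in the weak sense of (4), a new point at $y$ costs $\alpha\beta\,(nf(y))^{-1/m}$ on average. Condition (5) asks only that the last point be nearly a fresh sample. The whole vector may be far from $P^{\otimes n}$ in total variation.

Theorem 2 is proved in Appendix B. To see the idea, take $r=1$ and hold half of the points fixed as *anchors*. A point very close to an anchor costs almost nothing. We build a vector field $V$, varying on the scale $h$, that draws probability mass out of tiny neighborhoods of anchors and spreads it evenly nearby. As far as $L$ is concerned, moving the other points along $V$ creates samples, and moving them along $-V$ destroys samples.

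We then compute the mean derivative of $L$ along $V$ in two ways. Integration by parts in one point gives the marginal cost. Moving all the points for a small fixed time changes the intensity macroscopically, so that the growth law applies. Minimality gives the one-sided Taylor bound needed to recover the derivative from this finite motion.

### A. Increments over Short Windows

Put
$$\kappa=\alpha\beta\int_{\mathcal M}f^\alpha\,d\mu_g,\qquad Z_{n,Q}=\frac{L(\mathcal Y_n)-L(\mathcal Y_{n-Q})}{Q\,n^{-1/m}} .$$

*Theorem 3:* Let $L$ be a minimal entropic graph and let $Y_1,Y_2,\dots$ be i.i.d. with law $P$. As $Q\to\infty$ and $Q/n\to0$,
$$\mathbb E|Z_{n,Q}-\kappa|\to0 .\tag{6}$$
Suppose in addition that, for some $c>0$,
$$P(B(x,s))\ge c\,s^m\quad\text{for all }x\in\operatorname{supp}P,\ 0<s\le\operatorname{diam}\mathcal M .\tag{7}$$
Then for every $\delta>0$, in the same limit,
$$\limsup\ Q^{-1}\log\Pr\big(|Z_{n,Q}-\kappa|>\delta\big)<0 .\tag{8}$$

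The proof is in Appendix C. Condition (7) holds when $f$ is bounded away from zero on $\mathcal M$, or on a cube that supports it. By (8), convergence is then almost sure when $Q/\log n\to\infty$. This is the window length familiar from the Erdős–Rényi law for independent summands [18].

Neither the condition $Q\to\infty$ nor the speed $Q$ in (8) can be improved. Fix $\delta>0$. By Lebesgue differentiation, for large $n$ a fresh point has $r$ points of $\mathcal Y_{n-Q}$ within distance $\delta h$ with probability at least some $q(\delta)>0$. By Jensen's inequality, all of the last $Q$ points have this property with probability at least $q(\delta)^Q$. On that event $|Z_{n,Q}|\le2r\Lambda\delta$, by Lemma 1(a) below, whereas $\kappa>0$.

## V. Dimension and Entropy Estimation from Marginal Costs

The intrinsic Rényi entropy of order $\alpha$ is $H_\alpha(f)=m\log\int f^\alpha d\mu_g$. Consider the design used in the experiments of [1]. For each $p=n-Q,\dots,n-1$, draw $N\ge1$ uniformly random subsamples of size $p$, and let $\bar L_p$ be their average length. Let $\hat a$ be the least squares slope of $\log\bar L_p$ against $\log p$, and set
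$$\hat m=\operatorname{round}\Big\{\frac1{1-\hat a}\Big\},\qquad \hat H=\hat m\,\log\frac{L(\mathcal Y_n)}{\beta_{\hat m}\,n^{1-1/\hat m}} .$$
We depart from [1] in two respects. Each subsample is drawn without replacement, since repeated points are absorbed. Also, the intercept is recomputed after the dimension has been rounded.

*Corollary 4:* Let $L$ be one of the graphs in Proposition 1, and let the sample be i.i.d. with law $P$. If $Q\to\infty$ and $Q=o(n)$, then $(\hat m,\hat H)\to(m,H_\alpha(f))$ in probability, for any choice of $N$. The convergence is almost sure if, in addition, (7) holds, $N\le n$ and $Q/\log n\to\infty$.

*Proof:* The Efron–Stein inequality [19] and (11) below give, uniformly in the sampling density,
$$\operatorname{Var}L(\mathcal Y_n)\le Cn^{2\alpha-1}.\tag{9}$$
Chebyshev's inequality along the squares, with Lemma 1(c) and (d), then gives $L(\mathcal Y_n)/n^\alpha\to\kappa/\alpha$ almost surely. It remains to show that $\hat a\to\alpha$.

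For $1\le q\le Q$, put $e_q=L(\mathcal Y_n)-\bar L_{n-q}-\kappa qh$. A subsample of size $n-q$, jointly with the full sample, is distributed as $(\mathcal Y_{n-q},\mathcal Y_n)$. The increment over $(n-q,n]$ is the difference of the increments over $(n-2Q,n]$ and $(n-2Q,n-q]$. Both of these windows have length between $Q$ and $2Q$, so (6) gives $\max_q\mathbb E|e_q|=o(Qh)$. Under the additional assumptions, (8) and a union bound over at most $n^2$ subsamples give $\max_q|e_q|=o(Qh)$ almost surely. In the respective modes of convergence, therefore, $\sum_q|e_q|=o(Q^2h)$.

Let $x_q=\log(1-q/n)$ and $y_q=\log(\bar L_{n-q}/L(\mathcal Y_n))$. Lemma 1(c) gives $L(\mathcal Y_n)-\bar L_{n-q}=O(Q^\alpha)=o(n^\alpha)$. Uniformly in $q$,
$$x_q=-(1+o(1))\frac qn,\qquad y_q=-(1+o(1))\frac{\alpha}{n}\Big(q+\frac{e_q}{\kappa h}\Big).$$
Thus $\sum_q|y_q-\alpha x_q|=o(Q^2/n)$. Since $|x_q-\bar x|=O(Q/n)$ and $\sum_q(x_q-\bar x)^2\asymp Q^3/n^2$,
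$$\hat a-\alpha=\frac{\sum_q(x_q-\bar x)(y_q-\alpha x_q)}{\sum_q(x_q-\bar x)^2}\to0 .\qquad\blacksquare$$

Theorem 2 also allows the growth law to be differentiated in the density. This is useful when entropies are compared, as for the digit classes in [1].

*Corollary 5:* Let $L$ be a minimal entropic graph. Let $\psi$ be bounded with $\int\psi\,dP=0$, and let $f_t=(1+t\psi)f$. Let $t_n\neq0$ tend to zero at any rate, and let $\mathcal Y_n$ and $\mathcal Y_n'$ be i.i.d. samples from $f$ and $f_{t_n}$. Then
$$\frac{\mathbb EL(\mathcal Y_n')-\mathbb EL(\mathcal Y_n)}{t_nn^\alpha}\to\alpha\beta\int\psi f^\alpha\,d\mu_g .\tag{10}$$
If also $\sqrt n\,|t_n|\to\infty$, then
$$m\log\frac{L(\mathcal Y'_n)}{L(\mathcal Y_n)}=H_\alpha(f_{t_n})-H_\alpha(f)+o_{\Pr}(|t_n|).$$

*Proof:* Under $f_t$, the score $\psi(Y_n)/(1+t\psi(Y_n))$ has mean zero and is independent of $\mathcal Y_{n-1}$. By symmetry,
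$$\frac d{dt}\mathbb E_tL(\mathcal Y_n)=n\,\mathbb E_t\Big[\frac{\psi(Y_n)}{1+t\psi(Y_n)}\big(L(\mathcal Y_n)-L(\mathcal Y_{n-1})\big)\Big].$$
By (11), replacing the score with $\psi(Y_n)$ changes this by $O(|t|n^\alpha)$. Along any sequence $t\to0$, samples from $f_t$ satisfy (5). The mean value theorem and Theorem 2 now give (10).

If $\sqrt n|t_n|\to\infty$, then by (9) the fluctuations of both lengths are $o_{\Pr}(|t_n|n^\alpha)$. The second claim follows because $H_\alpha(f_t)$ has derivative $m\alpha\int\psi f^\alpha/\int f^\alpha$ at $t=0$. ∎

No smoothness of $f$ is assumed here. The biases of the two entropy estimates, however slowly they decay, cancel to the accuracy needed for the comparison.

## VI. Conclusions

The growth law of a minimal entropic graph determines its expected response to a single sample, and its actual response to any diverging number of samples. This gives a differentiated BHH theorem in every dimension $m\ge2$. It also justifies estimating dimension from a narrow range of subsample sizes.

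We have treated edge exponent one, the value used in the experiments of [1]. Higher exponents and the minimal matching fall outside Properties 1)–3), and the proof gives no rate in (4). For fixed $Q$, Theorem 2 identifies the mean of the cost averaged over all subsamples of size $n-Q$. We have not shown that this average concentrates for tours or Steiner trees.

## APPENDIX

### A. Preliminary Estimates

Write $\Delta(x,F)=L(F+x)-L(F)$. For $|F|\ge r$, let $R_F(x)$ be the distance from $x$ to its $r$-th nearest point of $F$, counted with multiplicity. Let $\Pi_\lambda$ denote a Poisson process with intensity measure $\lambda$. Constants $C$ may change from line to line.

*Lemma 1:* Properties 2) and 3) imply (a)–(c) below. Together with Property 4), they imply (d).

(a) $|\Delta(x,F)|\le2r\Lambda R_F(x)$ if $|F|\ge r$.

(b) $\sum_{x\in F}R_{F-x}(x)^m\le C$ if $|F|>r$.

(c) $|L(F)-L(F')|\le Cj^\alpha$ if $F$ and $F'$ differ by $j$ insertions and deletions. In particular, $L(F)\le C|F|^\alpha$.

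(d) $\mathbb EL(\Pi_{nu\mu_g})/n^\alpha\to\beta\int u^\alpha d\mu_g$ for every integrable $u\ge0$. If $u$ is a probability density, the same limit holds for $n$ i.i.d. points with density $u$.

*Proof:* (a) Move the $r$ points of $F$ nearest to $x$ onto $x$. This changes each of $L(F)$ and $L(F+x)$ by at most $r\Lambda R_F(x)$, and makes them equal.

(b) Consider the open balls with centers $x\in F$ and radii $R_{F-x}(x)/2$. If $r+1$ of them had a common point, the center $x$ of a largest one would have $r$ other centers at distance less than $R_{F-x}(x)$. This is impossible, so the volumes sum to at most $r\mu_g(\mathcal M)$. A ball of radius $s\le\operatorname{diam}\mathcal M$ has volume at least $s^m/C$.

(c) By passing through the common part, we may assume $F\subset F'$. While $i>r$ extra points remain, apply (b) to these points alone. By (a), one of them can be deleted with a change of at most $Ci^{-1/m}$. Each of the last $r$ deletions changes $L$ by at most $C$, either by (a) or because $L$ is bounded on configurations of at most $r$ points. Now sum over $i$.

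(d) Call two sequences of random configurations *equivalent* if they can be coupled so that the expected number of insertions and deletions separating them is $o(n)$. By (c) and Jensen's inequality, their mean lengths then differ by $o(n^\alpha)$.

If $\int u>0$, the Poisson process is equivalent to $\lfloor n\int u\rfloor$ i.i.d. points with density $u/\int u$. For bounded $u$, the claim thus follows from Property 4). In general, replacing $u$ by $\min(u,T)$ changes the normalized mean length by at most $C(\int(u-T)_+)^\alpha$. Let $T\to\infty$. ∎

We record two consequences. First, for any exchangeable sample with $n>r$, parts (a) and (b) and the inequality $m\ge2$ give
$$\mathbb E\,\Delta(Y_n,\mathcal Y_{n-1})^2\le C\,\mathbb E\,R_{\mathcal Y_{n-1}}(Y_n)^2\le Ch^2 .\tag{11}$$
The constants do not depend on the law of the sample.

Second, for a fixed $F$ with $|F|\ge r$ and finite measures $\lambda,\lambda'$,
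$$\big|\mathbb EL(F+\Pi_\lambda)-\mathbb EL(F+\Pi_{\lambda'})\big|\le C\int R_F\,d|\lambda-\lambda'| .\tag{12}$$
Indeed, obtain both processes by adding points to $\Pi_{\lambda\wedge\lambda'}$. By (a), adding $x$ to any configuration containing $F$ changes $L$ by at most $CR_F(x)$.

### B. Proof of Theorem 2

We work under (5), which includes the i.i.d. case.

#### 1) Reduction and Coupling

The law of $Y_n$ is within $\theta_n$ of $P$. By (11) and Cauchy–Schwarz, the expression under the limit in (4) is at most $C\|\psi\|_{L^2(P)}+o(1)$ in absolute value. The right side of (4) is also bounded by $C\|\psi\|_{L^2(P)}$, because $0\le2\alpha-1<1$ and hence $\int_{\{f>0\}}f^{2\alpha-1}d\mu_g<\infty$.

Indicators of closed coordinate cubes span a dense subspace of $L^2(P)$. It therefore suffices to treat $\psi=1_U$, where $U$ is identified with $[0,1]^m$ by a chart defined on a neighborhood of $U$. Put
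$$\kappa_U=\alpha\beta\int_Uf^\alpha\,d\mu_g .$$
Gradients, divergences and $dx$ refer to this chart, and $C$ may depend on it. On $U$ we have $\rho(x,y)\le C|x-y|$ and $P=p(x)\,dx$ for an integrable $p$.

By exchangeability, (5) implies for every $j\le n$ that
$$\mathbb E\,\big\|\operatorname{Law}(Y_j\mid Y_1,\dots,Y_{j-1})-P\big\|\le\theta_n .$$
Successive maximal couplings produce pairs $(Y_j,Y_j^*)$ with $\Pr(Y_j\ne Y_j^*)\le\theta_n$, where $Y^*_j$ has law $P$ and is independent of all earlier pairs.

Let $n_0=\lfloor n/2\rfloor$ and $n_1=n-n_0$, and set
$$\mathcal A=\{Y_j:j\le n_0\},\qquad\mathcal A^*=\{Y^*_j:j\le n_0\},\qquad\mathcal B=\{Y_j:j>n_0\}.$$
The points of $\mathcal A$ are the anchors. Poissonizing $\{Y_j^*:j>n_0\}$ gives a Poisson process $\Pi$ of intensity $n_1P$. It is independent of $(\mathcal A,\mathcal A^*)$ and differs from $\mathcal B$ in $o(n)$ points on average.

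#### 2) A Vector Field that Creates Points

*Lemma 2:* Fix $\eta\in(0,1)$. There is a constant $\Gamma\ge1$ with the following property. For each large $n$ there are a deterministic partition of $U$ into congruent cubical cells of side $O(h)$, a union $G$ of cells, and a smooth vector field $V$. Both $G$ and $V$ are measurable functions of $\mathcal A$, and they satisfy:

(i) $V$ vanishes on $\mathcal A$ and is compactly supported in the interiors of the cells of $G$. Moreover,
$$h^{-1}|V|+|DV|+h|D^2V|\le\Gamma,\qquad\text{and}\qquad R_{\mathcal A}\le\Gamma h\ \text{ on }G.$$

(ii) For every cell $S\subset G$,
$$\int_SR_{\mathcal A}\,|1+\operatorname{div}V|\,dx\le C\eta h\,|S|,$$
where $|S|$ is Lebesgue measure and $C$ does not depend on $\eta$.

(iii) $\limsup_n\mathbb E\,P(U\setminus G)\le\eta$.

*Proof:* Let $K\ge1$ and $k_1\geq r$ be constants, to be chosen below. Use cells of side $s=1/\lfloor1/(Kh)\rfloor$, so that $Kh\le s\le2Kh$ for large $n$. Divide each cell into $J^m$ equal subcubes, where $J=\lceil2K/\eta\rceil$. Their side lies between $\eta h/3$ and $\eta h$.

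Call a cell *good* if it contains at most $k_1$ anchors and one of its subcubes contains at least $r$ anchors. Let $G$ be the union of the good cells. Let $p_n$ be obtained by averaging $p$ over each cell, so that $\|p-p_n\|_{L^1(U)}\to0$.

We first prove (iii). The cells with $p_n<1/\tau$ have total $P$-mass at most $1/\tau$. The cells with $p_n>\tau$ have total Lebesgue measure at most $1/\tau$. Since $p$ is integrable, we can fix $\tau$, independently of $K$ and $n$, so that these two classes together have $P$-mass at most $\eta/2$. Call the other cells *regular*.

The anchors in $U$ are equivalent to a Poisson process of intensity $n_0p_n\,dx$. Each regular cell has $P$-mass $O(1/n)$. Hence the regular cells on which the two configurations differ have expected total mass $o(1)$.

For the Poisson process, the subcubes of a regular cell have independent counts, with means at least $(\eta/3)^m/(3\tau)$. Each count is therefore at least $r$ with probability at least some $q>0$ that does not depend on $K$. Choose $K$ so that $(1-q)^{J^m}\le\eta/4$. The count in the whole cell has mean at most $\tau(2K)^m$. Choose $k_1$ so that this count exceeds $k_1$ with probability at most $\eta/4$. This proves (iii).

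We now construct $V$, starting on the unit cube. Let $\xi$ be a list of between $r$ and $k_1$ points of $[0,1]^m$. Let $R^e_\xi(x)$ be the Euclidean distance from $x$ to its $r$-th nearest point of $\xi$. We claim that some smooth field $W$, compactly supported in $\Omega=(0,1)^m\setminus\xi$, satisfies
$$\int_{[0,1]^m}R^e_\xi\,|1+\operatorname{div}W|\,dx<\min_{[0,1]^m}R^e_\xi+\frac\eta K .\tag{13}$$

Choose smooth probability densities $\chi_0$ and $\chi_1$, compactly supported in $\Omega$. Take $\chi_0$ with $\sqrt m\,\|1-\chi_0\|_{L^1([0,1]^m)}<\eta/(2K)$. Take $\chi_1$ supported where $R_\xi^e<\min R^e_\xi+\eta/(2K)$.

The set $\Omega$ is connected, because $m\ge2$. On a connected open set, every compactly supported smooth function of integral zero is the divergence of a compactly supported smooth field [20, Chapter 17]. Choose $W$ with $\operatorname{div}W=\chi_1-\chi_0$. Then $|1+\operatorname{div}W|\le|1-\chi_0|+\chi_1$, which gives (13).

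For a fixed $W$, both (13) and the condition that $\xi$ avoid the support of $W$ are open conditions on $\xi$. The lists $\xi$ form a compact space. Thus one *finite* family of fields, independent of $n$, serves for all of them.

On a good cell $x_S+s[0,1]^m$, rescale its anchors to a list $\xi$. Take the first suitable $W$ in the family, and put $V(x)=sW((x-x_S)/s)$. Put $V=0$ elsewhere on $\mathcal M$. Finiteness of the family gives the derivative bounds in (i). On the cell we have
$$R_{\mathcal A}(x)\le Cs\,R^e_\xi\big((x-x_S)/s\big),\qquad s\min R_\xi^e\le\sqrt m\,\eta h,\qquad s\eta/K\le2\eta h .$$
These inequalities give the remaining bound in (i) and, with (13), they give (ii). ∎

Fix $\eta$ and the objects in Lemma 2, including $p_n$. Below, $C_\eta$ denotes a constant that may depend on $\eta$, while $C$ does not.

By Property 2), $L$ is Lipschitz on $\mathcal M^n$. By Rademacher's theorem and absolute continuity, it is almost surely differentiable at $(Y_1,\dots,Y_n)$. Define its derivative along $V$ by
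$$\Sigma_n=\sum_{i>n_0}\nabla_iL(Y_1,\dots,Y_n)\cdot V(Y_i).$$
We evaluate $\mathbb E\Sigma_n$ in two ways.

#### 3) Moving One Point

Write $\Delta(x)=\Delta(x,\mathcal Y_{n-1})$. This is a $C$-Lipschitz function on $U$. It satisfies $|\Delta|\le CR_{\mathcal A}$, because $\mathcal A\subset\mathcal Y_{n-1}$. Since $V$ depends only on the anchors, exchangeability gives
$$\mathbb E\Sigma_n=n_1\,\mathbb E\big[\nabla\Delta(Y_n)\cdot V(Y_n)\big].$$

Set the gradient to zero where it does not exist. The functions $1_G\Delta$ and $\nabla\Delta\cdot V$ are determined by $Y_1,\dots,Y_{n-1}$, and both are bounded by $C_\eta h$. By (5), we may replace their argument $Y_n$ by an independent point of law $P$, with an error $o(h)$ in expectation. Replacing $p$ by $p_n$ gives another error $o(h)$.

Since $p_n$ is constant on each cell, integration by parts and Lemma 2(ii) yield
$$\Big|\int_G(\Delta-\nabla\Delta\cdot V)\,p_n\,dx\Big|=\Big|\int_G\Delta\,(1+\operatorname{div}V)\,p_n\,dx\Big|\le C\eta h .$$

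Finally, $\Pr(Y_n\in U\setminus G)\le\eta+o(1)$, by (5) and Lemma 2(iii). By (11) and Cauchy–Schwarz, this event contributes at most $Ch(\sqrt\eta+o(1))$ to $\mathbb E[1_U(Y_n)\Delta(Y_n)]$. We conclude that
$$\limsup_{n\to\infty}\Big|\frac{\mathbb E[1_U(Y_n)\Delta(Y_n)]}{h}-\frac{\mathbb E\Sigma_n}{n_1h}\Big|\le C\sqrt\eta .\tag{14}$$

#### 4) Moving All Points

For $|t|\le1/(2\Gamma)$, let $\phi_t(x)=x+tV(x)$ on $U$, and let $\phi_t$ be the identity elsewhere. This is a diffeomorphism of $\mathcal M$. It maps each cell onto itself and fixes every anchor.

*Lemma 3:* Almost surely, for all $|t|\le1/(2\Gamma)$,
$$L(\phi_t\mathcal Y_n)\le L(\mathcal Y_n)+t\Sigma_n+C_\eta t^2n^\alpha .\tag{15}$$

*Proof:* We first show that for each $x,y\in\mathcal M$ there is a number $\sigma(x,y)$, with $|\sigma(x,y)|\le C_\eta\rho(x,y)$, such that
$$\rho(\phi_tx,\phi_ty)\le\rho(x,y)+t\sigma(x,y)+C_\eta t^2\rho(x,y).\tag{16}$$
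We may assume that $x\ne y$.

For the geodesic distance, let $c$ be a minimizing geodesic from $x$ to $y$. Outside $U$, the curves $\phi_t\circ c$ and $c$ coincide. Inside $U$, the speed of $\phi_t\circ c$ is $|(I+tDV)\dot c|_{g(c+tV(c))}$. Since $|tDV|\le1/2$, the first two $t$-derivatives of this speed are bounded by $C_\eta|\dot c|_g$. Taylor's formula for the length of $\phi_t\circ c$ gives (16).

For the ambient distance, let $\iota$ be the embedding. Taylor's formula gives $\iota\circ\phi_t=\iota+tw+t^2z_t$, where
$$w=D\iota\,V,\qquad z_t=\int_0^1(1-v)\,(D^2\iota\circ\phi_{vt})[V,V]\,dv .$$
Extended by zero, both maps are $C_\eta$-Lipschitz on $\mathcal M$. Put $e=\iota(x)-\iota(y)$ and $e'=w(x)-w(y)$. Then (16) follows from
$$|e+te'|\le|e|+t\,\frac{e\cdot e'}{|e|}+t^2\frac{|e'|^2}{2|e|}.$$

Now take a minimizing sequence of graphs for $L(\mathcal Y_n)$ in Property 1). Apply $\phi_t$ to all their vertices, including the additional ones. The resulting graphs are admissible for $\phi_t\mathcal Y_n$.

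Sum (16) over the edges. The coefficients of $t$ are bounded, so along a subsequence they converge to some $\sigma$. This gives, for all $t$ in the stated range,
$$L(\phi_t\mathcal Y_n)\le L(\mathcal Y_n)+t\sigma+C_\eta t^2L(\mathcal Y_n).$$
There is equality at $t=0$, where the left side has derivative $\Sigma_n$. Hence $\sigma=\Sigma_n$. The bound $L(\mathcal Y_n)\le Cn^\alpha$ completes the proof. ∎

We next compute the mean of the left side of (15), with $t$ fixed and $n\to\infty$. We make four successive replacements.

*First,* $\phi_t\mathcal Y_n=\mathcal A+\phi_t\mathcal B$ is equivalent to $\mathcal A+\phi_t\Pi$. This replacement changes the mean length by $o(n^\alpha)$.

*Second,* condition on $(\mathcal A,\mathcal A^*)$. Then $\phi_t\Pi$ is Poisson with intensity $n_1(\phi_t)_*P$, and we replace this intensity by $n_1(1+t1_G)P$. The two measures agree outside $G$. On $G$, the image of $p_n\,dx$ under $\phi_t$ has density
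$$\frac{p_n(y)}{\det\big(I+tDV(\phi_t^{-1}y)\big)}=p_n(y)\big(1-t\operatorname{div}V(y)+O(C_\eta t^2)\big).$$
Here we used that $\phi_t$ preserves cells, that $|\phi_t^{-1}y-y|\le\Gamma|t|h$, and that $|D^2V|\le\Gamma/h$. Taking an image does not increase total variation. Lemma 2 therefore gives
$$\begin{aligned}\int R_{\mathcal A}\,d\big|(\phi_t)_*P-(1+t1_G)P\big|&\le|t|\int_GR_{\mathcal A}|1+\operatorname{div}V|\,p_n\,dx+C_\eta t^2h+3\Gamma h\|p-p_n\|_{L^1(U)}\\&\le\big(C\eta|t|+C_\eta t^2+o(1)\big)h .\end{aligned}$$
By (12), the mean length changes by at most $(C\eta|t|+C_\eta t^2+o(1))n^\alpha$.

*Third,* replace $\mathcal A$ by $\mathcal A^*$ in the configuration, keeping $G$ and the Poisson points unchanged. This changes the mean length by $o(n^\alpha)$.

*Fourth,* replace the intensity $n_1(1+t1_G)P$ by $n_1(1+t1_U)P$. Apply (12) conditionally, with $F=\mathcal A^*$. The mean length changes by at most
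$$Cn|t|\,\mathbb E\int_{U\setminus G}R_{\mathcal A^*}\,dP\le Cn|t|\Big(\mathbb E\,P(U\setminus G)\Big)^{1/2}\Big(\mathbb E\int R_{\mathcal A^*}^2\,dP\Big)^{1/2}.$$
By Lemma 2(iii), and by (11) for $n_0+1$ i.i.d. points, this is at most $(C\sqrt\eta\,|t|+o(1))n^\alpha$.

The configuration is now the union of $\mathcal A^*$ and an independent Poisson process of intensity $n_1(1+t1_U)P$. It is equivalent to a Poisson process of intensity $n(1+\tfrac t21_U)P$. The original sample $\mathcal Y_n$ is equivalent to one of intensity $nP$. By Lemma 1(d), the difference of their mean lengths, divided by $n^\alpha$, tends to
$$\beta\big((1+t/2)^\alpha-1\big)\int_Uf^\alpha\,d\mu_g=\frac{\kappa_U}2\,t+O(t^2).$$

Take expectations in (15) and collect the errors. For each fixed $t$,
$$t\Big(\frac{\mathbb E\Sigma_n}{n^\alpha}-\frac{\kappa_U}2\Big)\ge-C\sqrt\eta\,|t|-C_\eta t^2-o(1).$$
Use this for both signs of $t$. Divide by $|t|$, let $n\to\infty$, and then let $t\to0$. We obtain
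$$\limsup_{n\to\infty}\Big|\frac{\mathbb E\Sigma_n}{n^\alpha}-\frac{\kappa_U}2\Big|\le C\sqrt\eta .\tag{17}$$

Since $n_1h\sim n^\alpha/2$, (14) and (17) give
$$\limsup_{n\to\infty}\big|h^{-1}\mathbb E[1_U(Y_n)\Delta(Y_n)]-\kappa_U\big|\le C\sqrt\eta .$$
The left side does not depend on $\eta$. Letting $\eta\to0$ proves Theorem 2. ∎

### C. Proof of Theorem 3

For $n-Q<j\le n$, let $D_j=h^{-1}\Delta(Y_j,\mathcal Y_{j-1})$, so that $Z_{n,Q}=Q^{-1}\sum_jD_j$. Let $D_j^T$ be $D_j$ clipped to $[-T,T]$, and let $Z^T=Q^{-1}\sum_jD_j^T$. We may assume that $Q\le n/2$. By (11), there is a constant $C_0$ such that, under *any* exchangeable law of $(Y_1,\dots,Y_j)$,
$$\mathbb E|D_j-D_j^T|\le\mathbb ED_j^2/T\le C_0/T .\tag{18}$$

#### 1) Clipped Increments

We claim that, for $\delta>0$ and $T>C_0/\delta$,
$$\limsup Q^{-1}\log\Pr\big(|Z^T-\kappa|>\delta\big)<0 .\tag{19}$$
We treat the event $A=\{Z^T>\kappa+\delta\}$. The argument for the lower deviation is the same.

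Suppose that $\log(1/\Pr(A))=o(Q)$ along some sequence with $Q\to\infty$ and $Q/n\to0$. The conditioned law $\widetilde{\Pr}=\Pr(\cdot\mid A)$ then has relative entropy $o(Q)$ with respect to $\Pr$.

Under $\Pr$, the unordered samples $\mathcal Y_{n-Q},\dots,\mathcal Y_n$ form a Markov chain. Its forward step adds an independent point of law $P$. Its backward step deletes a uniformly chosen point. Define three laws on pairs of configurations:

- $\pi_j$ is the law of $(\mathcal Y_{j-1},\mathcal Y_j)$ under $\widetilde\Pr$.
- $\pi_j^+$ is obtained by drawing $\mathcal Y_{j-1}$ under $\widetilde\Pr$ and making a forward step.
- $\pi_j^-$ is obtained by drawing $\mathcal Y_j$ under $\widetilde\Pr$ and making a backward step.

Apply the chain rule for relative entropy once in each direction of time. By convexity, conditioning only on the adjacent state can only decrease each term. Thus, for either sign,
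$$\sum_j\operatorname{KL}(\pi_j\,|\,\pi_j^\pm)\le\log\frac1{\Pr(A)}=o(Q).$$
Put $\varepsilon_j=\|\pi_j-\pi_j^+\|+\|\pi_j-\pi_j^-\|$. By Pinsker's inequality, the average of the $\varepsilon_j$ tends to zero.

The numbers $\widetilde{\mathbb E}D_j^T$ are bounded by $T$ in absolute value, and their average is at least $\kappa+\delta$. We can therefore choose an index $j$ in each window so that
$$\varepsilon_j\to0,\qquad\widetilde{\mathbb E}D_j^T\ge\kappa+\delta-o(1).\tag{20}$$

Let $\nu$ be the law of a uniformly random ordering of $\mathcal Y_j$ under $\widetilde\Pr$. It is exchangeable and absolutely continuous. Under $\nu$, the pair $(\mathcal Y_{j-1},\mathcal Y_j)$ has law $\pi_j^-$.

This law is within $\varepsilon_j$ of $\pi_j^+$, under which the added point is independent with law $P$. The first marginals of $\pi_j^-$ and $\pi_j^+$ are also within $\varepsilon_j$ of each other. Ordering the first $j-1$ points at random does not increase total variation. Hence $\nu$ satisfies (5), at sample size $j$, with error at most $2\varepsilon_j$.

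Pass to a subsequence on which $j$ is strictly increasing, and use i.i.d. laws at the omitted sample sizes. Since $j/n\to1$, Theorem 2 gives $\mathbb E_\nu D_j\to\kappa$. Now $D_j^T$ is a bounded function of the pair $(\mathcal Y_{j-1},\mathcal Y_j)$, so (18) yields
$$\widetilde{\mathbb E}D_j^T\le\mathbb E_\nu D_j^T+2T\varepsilon_j\le\kappa+C_0/T+o(1).$$
This contradicts (20) and proves (19).

Since $Z^T$ is bounded, (18) and (19) imply that $\limsup\mathbb E|Z_{n,Q}-\kappa|\le\delta+C_0/T\le2\delta$. This proves (6).

#### 2) Removing the Clipping

Assume (7). Let $r_j=h^{-1}R_{\mathcal Y_{j-1}}(Y_j)$, so that $|D_j|\le2r\Lambda r_j$. Let $N(u)$ be the number of indices $j$ in the window with $r_j>u$. We need only consider $uh\le\operatorname{diam}\mathcal M$, since otherwise $N(u)=0$.

Fix a set of $\ell$ indices in the window, and suppose that $r_j>u$ for all of them. No point belongs to more than $r$ of the balls $B(Y_j,uh/2)$. Otherwise, the latest of $r+1$ such centers would have $r$ earlier points within distance $uh$. By (7), the union of these balls has $P$-mass at least $c_1\ell u^m/n$. Yet it contains at most $(r-1)\ell$ points of $\mathcal Y_{n-Q}$.

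The union is determined by the last $Q$ points, which are independent of $\mathcal Y_{n-Q}$. Condition on those points and apply the binomial Chernoff bound. For $u$ larger than a constant, the event just described has probability at most $\exp(-c_2\ell u^m)$.

Take $\ell=\lceil Qu^{-3/2}\rceil$ and sum over the sets of indices. Since $m\ge2$, for $u$ larger than a constant we obtain
$$\Pr\big(N(u)\ge Qu^{-3/2}\big)\le(eu^{3/2})^\ell e^{-c_2\ell u^2}\le e^{-c_3Q\sqrt u}.$$
Apply this with $u=2^iu_0$ for $i\ge0$, where $u_0$ is a large constant, and take $T\ge2r\Lambda u_0$. Outside an event of probability at most $Ce^{-c_3Q}$,
$$|Z_{n,Q}-Z^T|\le\frac CQ\sum_jr_j1_{\{r_j>u_0\}}\le\frac CQ\sum_{i\ge0}2^{i+1}u_0\,N(2^iu_0)\le Cu_0^{-1/2}.$$
Choose $u_0$ so that the last expression is at most $\delta$. Then choose $T$ large enough that (19) also applies. This proves (8) with $2\delta$ in place of $\delta$, and $\delta$ is arbitrary. ∎

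### D. Proof of Proposition 1

*Minimality and absorption.* Minimality is the definition of the tour and the two trees. For the $k$-NN graph, minimize over all ways for each vertex to select $\min(k,n-1)$ other vertices.

Absorption holds with $r=1$ for the tour and the trees. A duplicate can be attached by an edge of length zero, and it can be removed by shortcutting or contraction. For the $k$-NN graph, absorption holds with $r=k+1$. The new copy has $k$ neighbors at distance zero, and it changes no other point's $k$ smallest distances.

*Lipschitz continuity.* We may take $\Lambda=2$ for the tour. We may take $\Lambda=1$ for the Steiner tree, by keeping the old location as an additional vertex. The MST and $k$-NN lengths are continuous in the points, so it suffices to bound their degrees when the points are distinct.

In the geodesic case, let $\Lambda_0$ be a Lipschitz constant for all the maps $\exp_x$ on balls of radius $\operatorname{diam}\mathcal M$. Suppose that $0<a=\rho(x,y)\le b=\rho(x,z)$. Suppose also that minimizing geodesics from $x$ to $y$ and to $z$ have initial unit vectors $v,w$ with $|v-w|<1/\Lambda_0$. Then
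$$\rho(y,z)\le\Lambda_0a|v-w|+(b-a)<\rho(x,z).$$
For the ambient distance, the same holds with straight segments and $\Lambda_0=1$.

Partition the directions at $x$ into a bounded number of sets of diameter less than $1/\Lambda_0$. Each set contains at most one MST neighbor of $x$, since otherwise an exchange of edges would shorten the tree. Each set also contains at most $k$ points that select $x$ as a neighbor, since the farthest of $k+1$ such points would have $k$ strictly better choices. This bounds the degrees.

*Growth law.* For the geodesic MST and $k$-NN graph, this is [1, Theorem 2]. The following variant of that localization argument covers all our cases. Lemma 1(c) is already available.

Fix $\eta>0$. By the Vitali covering theorem, choose finitely many disjoint closed coordinate cubes $U_i'$, with strictly smaller concentric cubes $U_i$, such that $P(\bigcup_iU_i)\ge1-\eta$. Choose them so that, on each $U_i'$, both $\rho$ and $\mu_g$ are within a factor $1+\eta$ of their coordinate versions.

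Let $F_i=\mathcal Y_n\cap U_i$ and $F=\bigcup_iF_i$. By Lemma 1(c), $\mathbb E|L(\mathcal Y_n)-L(F)|\le C(\eta n)^\alpha$. Write $L^e(F_i)$ for the Euclidean functional in the chart of $U_i$. We show that, for fixed $\eta$,
$$(1+\eta)^{-1}\sum_iL^e(F_i)-o(n^\alpha)\le L(F)\le(1+\eta)\sum_iL^e(F_i)+O(1).\tag{21}$$

For the upper bound, use optimal Euclidean graphs, which lie inside the convex sets $U_i$. A bounded number of edge changes makes their union admissible for $F$.

For the lower bound, take an admissible graph on $F$ of length at most $L(F)+1=O(n^\alpha)$. For each $i$, retain the vertices in $U_i'$ and the edges between them. We repair this subgraph, using the standard bound $O(N^\alpha)$ for each of the four Euclidean functionals on $N$ points of a cube [6].

For the tour and the trees, consider the retained components that meet $F_i$. Unless it is the whole graph, each such component, together with its outgoing edges, contains a path from $U_i$ to the complement of $U_i'$. These paths are edge disjoint, and their lengths are bounded below. Hence there are $N=O(n^\alpha)$ such components.

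For the trees, join the components by a spanning tree on one point of $F_i$ from each. For the tour, the components are paths, unless the whole tour is retained. Add a tour through their $2N$ endpoints, counted with multiplicity, and a second copy of every other edge of that tour. The result is connected and has even degrees, so it can be shortcut to a tour of $F_i$.

For the $k$-NN graph, only $N=O(n^\alpha)$ points of $F_i$ select a neighbor outside $F_i$. Let these points select their neighbors among themselves, or arbitrarily in $F_i$ if $N\le k$.

In every case the repair costs $O(1+N^\alpha)=o(n^\alpha)$, which proves (21).

Finally, condition on the number of points in $U_i$ and apply Theorem 1. It shows that $\mathbb EL^e(F_i)/n^\alpha$ tends to $(1+O(\eta))\,\beta_m\int_{U_i}f^\alpha d\mu_g$. By Hölder's inequality, the integral of $f^\alpha$ outside the cubes is at most $C\eta^\alpha$. Letting $\eta\to0$ gives Property 4). ∎
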